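# Minimax Rates and the Exact Asymptotic Error in Mixed Membership sub-Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed membership sub-Gaussian model, each of $n$ observations in $\mathbb R^p$ is a noisy convex combination of $K$ centres. Qing (2026) stated conditions under which a spectral method estimates all the weight vectors with vanishing $\ell_1$ error. We determine how small this error can be. Unless the components are very unbalanced, the minimax rate is $\min\{1,\tau\sqrt{K(K+\log n)}\}$ for an explicit effective noise level $\tau$. This gives a necessary and sufficient separation condition in every dimension. A polynomial-time estimator attains the rate without incoherence, bounded condition numbers or independent features. For Gaussian noise and $K\to\infty$, we also find the exact asymptotic minimax error, including its constant. Our lower bound shows that the earlier separation condition is not sufficient when $K$ grows quickly.

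## 1. Introduction

Mixture models explain a heterogeneous population through a few latent components. When each individual belongs to one component, their statistical limits are known precisely. Löffler et al. (2021) obtained the optimal error exponent for spectral clustering. Ndaoud (2022) and Chen and Yang (2021) located the threshold for exact recovery, including its dependence on the dimension.

In genetics, text analysis and spectral imaging, an individual is often a blend of components. For networks, this is modelled by the blockmodel of Airoldi et al. (2008), with per-node guarantees by Mao et al. (2021) and a lower bound by Jin and Ke (2017). For data matrices, Chen and Gu (2024) and Chen, Huang and Gu (2024) analysed spectral estimators in grade-of-membership models. The subspace bound of the latter paper permits block-dependent noise, but contains a term linear in $p/n$. Jin et al. (2024) studied vertex estimation under Gaussian noise for $p=o(\sqrt n)$. Snider et al. (2026) obtained nearly minimax reconstruction rates for matrix-valued observations.

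The closest work is Qing (2026), which formulated the mixed membership sub-Gaussian model (MMSG) and proposed the spectral estimator SPG. Its main theorem asserts that the largest individual $\ell_1$ error vanishes, under conditions involving an incoherence parameter and high powers of two condition numbers. No lower bound is given there. Our contributions are the following.

- We prove a finite-sample error bound under weaker assumptions, for an estimator computable in polynomial time (Theorem 1).
- We prove a lower bound that matches it up to an absolute constant (Theorem 2). This identifies the separation needed for vanishing error (Corollary 1) and corrects the dependence on $K$ in the earlier theorem (Proposition 1).
- For Gaussian noise and $K\to\infty$, we determine the minimax error up to a factor $1+o(1)$, with no restriction on $p/n$ or $K/\log n$ (Theorem 3).

Section 2 describes the model, Section 3 the estimator and Section 4 the results. Section 5 concludes. The proofs are in the appendices.

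**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{1\to1}$ for the largest column $\ell_1$ norm. The $k$-th singular value and the pseudoinverse of $M$ are $\sigma_k(M)$ and $M^+$. The matrix $H=I_K-\mathbf 1\mathbf 1^\top/K$ centres a vector, and $\mathsf N$ is the standard normal distribution function. The letters $c,C$ denote positive absolute constants, and $a\gg b$ means $a/b\to\infty$. Throughout, $\ell=K+\log n$.

## 2. Model Specification

**Definition 1 (MMSG).** Let $2\le K\le\min\{n,p\}$ be known. We observe
$$X=[x_1,\dots,x_n]=\Theta\Pi^\top+E\in\mathbb R^{p\times n}.$$
The columns $\theta_1,\dots,\theta_K$ of $\Theta$ are the centres. The rows $\pi_1,\dots,\pi_n$ of $\Pi$ are probability vectors, and each component $k$ has a pure individual, that is, an $i$ with $\pi_i=e_k$. The columns $\epsilon_i$ of $E$ are independent and satisfy
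$$\mathbb E\exp(u^\top\epsilon_i)\le\exp(\eta^2\|u\|^2/2)\qquad\text{for all }u\in\mathbb R^p.\tag{1}$$

The noise law may vary with $i$, and the coordinates of $\epsilon_i$ may be dependent. Independent centred entries with $\psi_2$-norm at most $\eta$, as in Qing (2026), satisfy (1) with $C\eta$ in place of $\eta$.

For $\delta>0$ and $\beta\in(0,1]$, let $\mathcal M$ be the class of pairs $(\Theta,\Pi)$ with
$$\sigma_K(\Theta)\ge\delta,\qquad \sigma_K^2(\Pi)\ge m:=\beta n/K.$$
Here $\beta$ is the balancedness parameter of Qing (2026). That paper measures separation by $\Delta=\min_{k\ne l}\|\theta_k-\theta_l\|$ and the condition number $\kappa$ of $\Theta$. Since $\Delta/(\sqrt2\kappa)\le\sigma_K(\Theta)\le\Delta/\sqrt2$, one may always take $\delta=\Delta/(\sqrt2\kappa)$.

We keep the loss of that paper,
$$\mathcal L(\hat\Pi)=\min_{\mathcal P}\max_{i\le n}\|\hat\Pi_{i,:}-(\Pi\mathcal P)_{i,:}\|_1,$$
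where $\mathcal P$ ranges over permutation matrices. The effective noise level $\tau$ is defined by
$$\tau^2=\frac{\eta^2}{\delta^2}+\frac{\eta^4\,pK}{\beta n\,\delta^4}.\tag{2}$$
The second term is the cost of learning the centres. A quantity of the same form governs two-component clustering (Ndaoud, 2022).

## 3. Estimation Procedure

Without noise, the rows of the leading eigenvector matrix of $X^\top X$ are an invertible linear image of the $\pi_i$. It then suffices to find the vertices of a simplex. With noise, three modifications are needed.

First, noise inflates the diagonal of $X^\top X$. We impute the diagonal, as in HeteroPCA (Zhang et al., 2022), and we admit eigenvalues gradually, an idea due to Zhou and Chen (2025). For a symmetric matrix $A$ with eigenpairs $(\lambda_k,u_k)$ in decreasing order, set
$$\mathcal T_\omega(A)=\sum_{k\le K:\ \lambda_k>\omega}\lambda_ku_ku_k^\top.$$
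Second, we replace each eigenvector row by its prediction from the other individuals. Third, we use a vertex search that is invariant under linear changes of coordinates.

**Algorithm 1 (Leave-one-out prediction).** Input: $X$, $K$ and a tolerance $\omega_*>0$.

1. Set $A=X^\top X$ and $\omega=100\|X\|_F^2$. While $\omega>\omega_*$, overwrite the diagonal of $A$ with that of $\mathcal T_\omega(A)$, and then halve $\omega$.
2. Let $(U_0,\Lambda_0)$ be the top $K$ eigenpairs of $A$. For $1\le i\le n$, let $(U_i,\Lambda_i)$ be those of $A$ with row and column $i$ deleted, and insert a zero $i$-th row into $U_i$.
3. Set $a_i=U_i\Lambda_i^{-1}U_i^\top Ae_i$ and $y_i=U_0^\top a_i$.
4. Apply Algorithm 2 to $y_1,\dots,y_n$ to obtain $V\in\mathbb R^{K\times K}$.
5. (Optional, with bandwidth $b>0$.) For all $k$ simultaneously, replace column $k$ of $V$ by $\sum_jw_{jk}y_j$, where $w_{jk}\propto\exp\{(V^{-1}y_j)_k/b\}$ and $\sum_jw_{jk}=1$.
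6. Return the Euclidean projections $\hat\pi_i$ of $V^{-1}y_i$ onto the probability simplex.

**Algorithm 2 (Vertex hunting).** Input: $y_1,\dots,y_n\in\mathbb R^K$. Write $|y|_*=\min\{\|v\|_1:\sum_jv_jy_j=y\}$.

1. Call $i$ isolated if $|y_i-y|_*>0.05$ for every $y$ in the convex hull of $\{y_j:|y_j-y_i|_*>0.1\}$.
2. Choose a maximal family of isolated points with pairwise $|\cdot|_*$-distances above $1$. Let these points be the columns of $V$.
3. Repeat $K$ times: for all $k$ simultaneously, replace column $k$ of $V$ by a point $y_j$ maximising $(V^{-1}y_j)_k$.

If any step is undefined, we return $\hat\pi_i=\mathbf 1/K$. Isolated points are a coordinate-free version of the robust loners of Arora et al. (2012), and the updates resemble the clean-up phase of Arora et al. (2013). Averaging near vertices appears in Bhattacharyya and Kannan (2020) and Jin et al. (2024). Our analysis of Step 5 uses the stability of exponential weights, as in McSherry and Talwar (2007).

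The procedure requires $O(n+\log(2+\|X\|_F^2/\omega_*))$ eigendecompositions and $O(n^2)$ linear programs. It runs in polynomial time, though more slowly than SPG.

## 4. Theoretical Guarantees

Below, $\omega_*$ is any number in $(0,\eta^2]$. The absolute constant $C_0$ is sufficiently large and $c_0$ is sufficiently small.

**Theorem 1.** Let $(\Theta,\Pi)\in\mathcal M$, and suppose that
$$n\ge C_0K/\beta^2,\qquad \tau^2K\le c_0\beta.\tag{3}$$
For every $d\ge n$, Algorithm 1 without Step 5 satisfies, with probability $1-O(d^{-10})$,
$$\mathcal L(\hat\Pi)\le C\tau\sqrt{K(K+\log d)}.$$

We compare this with Theorem 1 of Qing (2026). There $d=\max\{n,p\}$, $\mu$ is an incoherence parameter and $\kappa_\Pi$ is the condition number of $\Pi$.

- **Weaker hypotheses.** Take $\delta=\sigma_K(\Theta)$ and $m=\sigma_K^2(\Pi)$. We always have $\sigma_1^2(\Pi)\ge n/K$, $\kappa_\Pi^2\ge1/\beta$ and $\mu\ge1$. The earlier conditions therefore force $n\gg K/\beta^4$ and $\delta^2\gg\eta^2\beta^{-1}K\log d\cdot\max\{1,\sqrt{p/n}\}$, which imply (3). Our result involves neither $\mu$ nor $\kappa_\Pi$, and it allows $p=K$.
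- **Smaller error.** Let $K,\eta,\kappa,\kappa_\Pi,\mu$ and $1/\beta$ be bounded. The earlier bound is $n^{-1}+\Delta^{-1}\sqrt{\log d}+\Delta^{-2}\sqrt{p/n}\,\log d$. Ours has no term $n^{-1}$, and its last term has $\sqrt{\log d}$ in place of $\log d$.
- **Imbalance and conditioning.** For fixed $K$ and $p\le n$, our error vanishes once $\Delta\gg\eta\kappa\sqrt{\log n+1/\beta}$. The earlier theorem needs at least $\Delta\gg\eta\kappa^{7/2}\beta^{-3}\sqrt{\log n}$.

**Theorem 2.** Let $\beta\le1/2$ and $n\ge C_0K/\beta^2$, and let $E$ have independent $N(0,\eta^2)$ entries.

(a) Every estimator satisfies
$$\sup_{\mathcal M}\ \mathbb P\Big(\mathcal L(\hat\Pi)\ge c\min\{1,\tau\sqrt{K\ell}\}\Big)\ge\frac14.$$

(b) Suppose also that $p\ge n$, $m^2\ge n$ and $\tau^2K\ge C_0\beta$. Then every estimator satisfies $\sup_{\mathcal M}\mathbb P(\mathcal L(\hat\Pi)\ge c)\ge1/4$.

Part (b) shows that the second condition in (3) cannot be removed in general. For moderately balanced components that condition is harmless, and we obtain a complete characterisation.

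**Corollary 1.** Let $1/\ell\le\beta\le1/2$ and $n\ge C_0K/\beta^2$. Over $\mathcal M$ and all noise laws satisfying (1), the minimax rate in probability is $\min\{1,\tau\sqrt{K\ell}\}$. As $n\to\infty$, uniformly vanishing error is possible if and only if
$$\frac{\delta}{\eta}\gg\sqrt{K(K+\log n)}+\left(\frac{pK^2(K+\log n)}{\beta n}\right)^{1/4}.$$

When $\eta,\kappa,\kappa_\Pi,\mu$ and $1/\beta$ are bounded, the conditions of Qing (2026, Theorem 1 and Corollary 1) read
$$np\gg K^2\log^4d,\quad p\gg K\log^2d,\quad n\gg K,\quad \Delta\gg\sqrt{K\log d}\,\max\{1,(p/n)^{1/4}\}.\tag{4}$$
These allow $\Delta\ll K$. The next result shows that the earlier theorem cannot hold as stated for growing $K$.

**Proposition 1.** There is a sequence of finite families of models with standard Gaussian noise that satisfy (4), have $\kappa=1$ and $\kappa_\Pi,\mu,1/\beta\le2$, and have the following property. Every estimator has $\mathcal L(\hat\Pi)\ge c$ with probability at least $1/2$ under some member of each family.

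We now turn to the exact error. For independent $g_0,\dots,g_n\sim N(0,H)$, define
$$\Psi_{n,K}=\mathbb E\max_{1\le i\le n}\|g_i-g_0\|_1.$$

**Theorem 3.** Consider a sequence of classes $\mathcal M$ with $\beta\le1/2$ and
$$K\to\infty,\qquad n\gg K/\beta^2,\qquad \log(1/\beta)=o(\ell),\qquad \tau^2K(\ell+1/\beta)\to0.$$
Fix $\varepsilon>0$.

(a) Let $\epsilon_i\sim N(0,\Sigma_i)$ with unknown $\Sigma_i\preceq\eta^2I_p$. Algorithm 1 with $b=K^{1/4}\tau/\sqrt\ell$ satisfies, uniformly over $\mathcal M$ and the $\Sigma_i$,
$$\mathbb P\big(\mathcal L(\hat\Pi)\le(1+\varepsilon)\,\tau\Psi_{n,K}\big)\to1.$$

(b) Let $\epsilon_i\sim N(0,\eta^2I_p)$. Then
$$\inf_{\hat\Pi}\sup_{\mathcal M}\ \mathbb P\big(\mathcal L(\hat\Pi)\ge(1-\varepsilon)\,\tau\Psi_{n,K}\big)\to1.$$

In $\Psi_{n,K}$, the vector $g_i$ represents the noise of individual $i$. The vector $g_0$ represents the noise of a single pure individual, which in the worst case cannot be averaged out. By Lemma 3(d), the minimax error is asymptotic to
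$$\tau\sqrt{2K\log n}\quad\text{if }K\ll\log n,\qquad\qquad \frac{2}{\sqrt\pi}\,\tau K\quad\text{if }K\gg\log n.$$
Solving $\tau\Psi_{n,K}=x$ gives the sharp separation threshold for a target error $x\to0$ in this regime:
$$\delta^2=\frac{\eta^2\Psi_{n,K}^2}{2x^2}\left(1+\sqrt{1+\frac{4pKx^2}{\beta n\Psi_{n,K}^2}}\right).$$
This is the mixed membership counterpart of the thresholds of Ndaoud (2022) and Chen and Yang (2021).

## 5. Conclusion

We have found the minimax rate for uniform membership estimation in the MMSG, and the exact asymptotic error for Gaussian noise with a growing number of components. Both are attained in polynomial time. Three questions remain open here. We have not determined the exact constant for fixed $K$. For $\beta<1/\ell$, the range $\tau^2K\gg\beta$ is settled only under the conditions of Theorem 2(b). Finally, the bandwidth in Theorem 3 uses $\tau$, and a data-driven choice would be useful.

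## Appendix A. Technical Proofs

We rescale so that $\eta=1$. The lemmas, and the standard facts (F1)–(F4), are in Appendix B.

### A.1. Proof of Theorem 1

Set
$$h=m^{-1/2},\qquad\lambda=m\delta^2,\qquad r=\tau\sqrt{K+\log d},\qquad\gamma=\tau h\sqrt{n+\log d}.$$
Since $\mathcal L\le2$, we may assume $Kr^2\le c_0$. Then (3) gives $h^2\le1/C_0$, $\gamma^2\le2c_0$ and $\gamma h\le r$. Thus $h$, $\gamma$ and $\sqrt Kr$ are as small as we need. Also $\sqrt{\lambda+p}=\tau h\lambda$ and $n+\log d\le\gamma^2\lambda$.

Let $M=\Theta^\top\Theta$, so that $\|M^{-1}\|\le1/(h^2\lambda)$. Put
$$P_\perp=I-\Theta\Theta^+,\qquad\tilde\Pi=(\Theta^+X)^\top,\qquad Z=\tilde\Pi M\tilde\Pi^\top.$$
The rows of $\tilde\Pi$ are $\tilde\pi_i=\pi_i+\Theta^+\epsilon_i$, and $X^\top X=Z+E^\top P_\perp E$. Let $N$ be $E^\top P_\perp E$ with its diagonal set to zero. Every iterate of the algorithm has the form
$$A=Z+F,\qquad F=N+D,\qquad D\text{ diagonal}.$$
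For any such $A$, define $U_i,\Lambda_i,a_i$ as in Algorithm 1, and set $Q_i=U_i(\tilde\Pi^\top U_i)^+$ for $0\le i\le n$. A bar indicates the case $D=0$. For $i\ge1$, let
$$L_i=\Theta^++M^{-1}\bar Q_i^\top E^\top P_\perp.$$

**Step 1: the good event.** The matrices $E\bar U_i$ and $L_i$ do not depend on $\epsilon_i$. This is the usual leave-one-out decoupling (Cai et al., 2021). Moreover, $\bar U_i^\top Ne_i=(E\bar U_i)^\top P_\perp\epsilon_i$. By (F1) and Lemma 1, with probability $1-O(d^{-10})$ we have, for all $i\ge1$,
$$\begin{gathered}\|\tilde\Pi-\Pi\|\le C\gamma/h,\qquad\|\tilde\pi_i\|\le2,\qquad\|E\|\le C\tau h\lambda,\qquad\|N\|\le C\gamma\lambda,\\ \|\bar U_i^\top Ne_i\|\le Crh\lambda,\qquad\|L_i\epsilon_i\|\le C\|L_i\|\sqrt{K+\log d}.\end{gathered}\tag{5}$$
The rest of the argument is deterministic on this event. With $J_0=I$ and $J_i=I-e_ie_i^\top$, we have $\sigma_K(J_i\tilde\Pi)\ge\sqrt{m-1}-C\gamma/h\ge0.95/h$.

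**Step 2: removing one individual.** Suppose that $x:=\|D\|/\lambda\le1/100$. Then $\|F\|\le(C\gamma+x)\lambda\le\lambda/50$. By Weyl's inequality, $\Lambda_i\succeq0.8\lambda I$, and the other eigenvalues of $J_iAJ_i$ have modulus at most $\|F\|$.

We have $U_i\Lambda_i=J_iZU_i+J_iFU_i$. So the largest principal angle between the ranges of $U_i$ and $J_i\tilde\Pi$ has sine at most $2\|F\|/\lambda$. Hence
$$\tilde\Pi^\top Q_i=I,\qquad\|Q_i\|\le2h,\qquad\|Q_i\tilde\Pi^\top\|\le\|Q_i\tilde\Pi^\top J_i\|+4h\le2.$$
Let $(U,Q)$ and $(U',Q')$ be any two such pairs, for possibly different $i$ and $D$. Since $Q'-Q=(I-Q\tilde\Pi^\top)(I-UU^\top)Q'$,
$$\|Q'-Q\|\le6h\,\|(I-UU^\top)U'\|.\tag{6}$$
The Davis–Kahan theorem gives $\|(I-\bar U_i\bar U_i^\top)U_i\|\le Cx$. For $i\ge1$ we have $U_i^\top De_i=0$, and therefore
$$\|Q_i-\bar Q_i\|\le Chx,\qquad\|U_i^\top Fe_i\|\le C(rh+\gamma x)\lambda.\tag{7}$$

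Put $f_i=e_i-a_i$. By construction $U_i^\top Af_i=0$. Since $Q_i^\top Z=M\tilde\Pi^\top$, this gives $M\tilde\Pi^\top f_i=-Q_i^\top Ff_i$. Using also $a_i=Q_i\tilde\Pi^\top a_i$, we obtain
$$a_i=Q_i\tilde\pi_i+Q_iM^{-1}Q_i^\top Ff_i,\qquad Af_i=(I-\tilde\Pi Q_i^\top)Ff_i.$$
The first identity yields $\|a_i\|\le4h+4\lambda^{-1}(\|U_i^\top Fe_i\|+\|F\|\|a_i\|)$, so $\|a_i\|\le C(h+\gamma x)\le1$. The second then yields $\|Af_i\|\le6\|F\|$.

Let $u_i=\|U_0^\top e_i\|$, $s_i=\|(I-U_iU_i^\top)U_0\|$ and $R_i=J_i-U_iU_i^\top$. Because $R_iAU_i=0$,
$$R_iU_0\Lambda_0=(R_iAR_i)R_iU_0+R_iAf_i\,e_i^\top U_0.$$
As $\|R_iAR_i\|\le\|F\|$, it follows that $\|R_iU_0\|\le u_i$, and so $s_i\le2u_i$. Next, the identity $\Lambda_0U_0^\top f_i=U_0^\top(I-U_iU_i^\top)Af_i$ gives $\|U_0^\top f_i\|\le u_i/2$. Thus $u_i\le2\|a_i\|$, and
$$\|a_i\|+u_i+s_i\le C(h+\gamma x).\tag{8}$$

**Step 3: the imputed diagonal.** Continue to assume $x\le1/100$, and let $R_0=I-U_0U_0^\top$. From $Q_0^\top AR_0=0$ we get $M\tilde\Pi^\top R_0=-Q_0^\top FR_0$. Consequently
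$$U_0\Lambda_0U_0^\top-Z=F-R_0AR_0=(F-R_0FR_0)-R_0FQ_0M^{-1}Q_0^\top FR_0.$$
Set $v_i=(\|U_0^\top Fe_i\|+u_i\|F\|)/\lambda$. The $i$-th diagonal entry of the right side has modulus at most $\lambda(2u_iv_i+4v_i^2)$. Since $\|U_0^\top Fe_i\|\le\|U_i^\top Fe_i\|+s_i\|F\|$, (7) and (8) give $v_i\le C\{(r+\gamma)h+(\gamma+h)x\}$. As $\gamma+h$ is small,
$$\max_i|(U_0\Lambda_0U_0^\top-Z)_{ii}|\le\nu+\|D\|/4,\qquad\text{where }\nu:=C(r+\gamma)h^2\lambda.\tag{9}$$

We claim that $\|D\|\le\omega/100+2\nu$ throughout the loop. Initially $\|D\|\le\|X\|_F^2=\omega/100$. For the induction step there are two cases.

- Suppose $\omega\le\lambda/2$. Then $x\le1/100$ and $\mathcal T_\omega(A)=U_0\Lambda_0U_0^\top$, so (9) preserves the claim.
- Suppose $\omega>\lambda/2$. Then $\|F\|\le\omega/50$. The matrix $T=\mathcal T_\omega(A)$ satisfies $\|T-A\|\le\omega$, $\|T-Z\|\le2\omega$ and $0\preceq T\preceq A^2/\omega$. Let $P$ project onto the range of $\tilde\Pi$, so that $\|Pe_i\|\le3h$ and $A(I-P)=F(I-P)$. Then $\|(I-P)(T-Z)(I-P)\|\le\|F\|^2/\omega$. Hence $|(T-Z)_{ii}|\le\omega/2500+12h\omega\le\omega/200$, which preserves the claim.

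At termination $\omega\le1\le rh^2\lambda$. The final matrix $A$ therefore has $x\le C(r+\gamma)h^2$.

**Step 4: linearisation.** Define
$$z_i=M^{-1}Q_0^\top Aa_i=M^{-1}(U_0^\top\tilde\Pi)^{-1}\Lambda_0\,y_i.$$
The map $y_i\mapsto z_i$ is linear, invertible and the same for all $i$. We have $Q_i^\top Aa_i=Q_i^\top Ae_i=M\tilde\pi_i+Q_i^\top Ne_i$ and $(Q_0-Q_i)^\top Z=0$. Thus
$$z_i=\pi_i+L_i\epsilon_i+M^{-1}(Q_i-\bar Q_i)^\top Ne_i+M^{-1}(Q_0-Q_i)^\top Fa_i.$$
By (6) and (8), $\|Q_0-Q_i\|\le Ch^2$ and $\|a_i\|\le Ch$. Together with (5) and (7), this shows that $\xi_i:=z_i-\pi_i$ satisfies
$$\|\xi_i-L_i\epsilon_i\|\le C\gamma x/h+C(\gamma+x)h\le C(r+\gamma)h.\tag{10}$$
Finally, $\|L_i\|\le\delta^{-1}+2h\|E\|/(h^2\lambda)\le C\tau$. Hence $\max_i\|\xi_i\|\le Cr$.

Steps 4–6 of Algorithm 1 give the same $\hat\Pi$ for the $y_i$ as for the $z_i$. By Lemma 2, after relabelling the components,
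$$\max_i\|V^{-1}y_i-\pi_i\|\le Cr.\tag{11}$$
Projection onto the simplex does not increase this distance. The Cauchy–Schwarz inequality gives $\mathcal L(\hat\Pi)\le C\sqrt K\,r$. ∎

### A.2. Proof of Theorem 2

Following Ndaoud (2022), we place a Gaussian prior on the centres. Given an orthogonal matrix $[O,O_\perp]$ with $O\in\mathbb R^{K\times k}$, put $q=p-K+k$ and
$$\Theta_0=\begin{pmatrix}\Gamma O^\top\\ \delta_0O_\perp^\top\end{pmatrix},\qquad\Gamma\in\mathbb R^{q\times k}.\tag{12}$$
Then $\sigma_K(\Theta_0)=\min\{\sigma_k(\Gamma),\delta_0\}$. Under the Gaussian prior, $\Gamma$ has independent $N(0,\delta_0^2/q)$ entries.

When a construction has pure individuals at known positions, their estimated rows reveal the optimal permutation whenever $\mathcal L<1/2$. We may then relabel the estimator and ignore the permutation.

**Part (a).** Give each component $m_0=\lceil m\rceil$ pure individuals. At least $n/4$ individuals remain, and under the null hypothesis they all have membership $\mathbf 1/K$.

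Let $k_1=\lfloor K/2\rfloor$ and $t=c_1\min\{\tau\sqrt{\ell/K},1/K\}$, where $c_1$ is a small constant. Take the set $\mathcal U\subset\{\pm1\}^{k_1}$ from (F4). Hypothesis $(j,\sigma)$, with $\sigma\in\mathcal U$, changes one remaining individual $j$ to
$$\pi_j=\mathbf 1/K+v,\qquad v=t(\sigma,-\sigma),$$
where $v$ is padded with a zero if $K$ is odd. Any two hypotheses differ by at least $tK/3$ in the $\ell_1$ norm of some row. The logarithm of their number is at least $\log(n/4)+K/24$. Also $\|v\|^2\le c_1^2\min\{\tau^2\ell,1/K\}$.

If $p\le100m\delta^2$ or $\delta^2\le K$, fix any $\Theta$ with $\Theta^\top\Theta=\delta^2I$. The Kullback–Leibler divergence from each hypothesis to the null is $\delta^2\|v\|^2/2\le Cc_1^2\ell$.

Otherwise $p>100K$. Take $\Theta=\Theta_0$ under the Gaussian prior, with $\delta_0=2\delta$ and $O$ a basis of $\mathbf 1^\perp$. By (F3), $\sigma_K(\Theta)\ge\delta$ with probability at least $3/4$. Condition on the observations of the pure individuals, and apply Lemma 5 with $\Omega=m_0I$. Then $W=wI$ and $\Upsilon=\tau_1^2I$, where $\tau_1\ge\tau/8$ and $qw^2\le\tau_1^{-2}$.

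Only the first $q$ coordinates of $x_j$ distinguish hypothesis $(j,\sigma)$ from the null. Their conditional law is $N(\bar\Gamma O^\top v,(1+w\|v\|^2)I_q)$ instead of $N(0,I_q)$. The divergence is therefore
$$\frac{\|v\|^2}{2\tau_1^2}+\frac q2\Big\{w\|v\|^2-\log(1+w\|v\|^2)\Big\}\le\frac{\|v\|^2}{2\tau_1^2}+\frac{qw^2\|v\|^4}{4}\le Cc_1^2\ell.$$

In both cases, Fano's inequality shows that $\mathcal L\ge tK/6$ with average probability at least $1/2$. Discarding the prior mass outside $\mathcal M$ costs at most $1/4$.

**Part (b).** If $\beta\ge10^{-4}$, then $\tau^2K\ge1$ and part (a) applies. So assume $\beta<10^{-4}$. With $y=n/(m\delta^2)$, the hypothesis reads $y+y^2p/n\ge C_0$. As $p\ge n$, it follows that
$$m^2\delta^4\le2np/C_0.\tag{13}$$

For $k\ge3$, let $\theta_k=\delta e_k$, and give component $k$ exactly $\lceil m\rceil$ pure individuals. Reserve two special individuals. Let $n_1\ge n/4$ be the number left, and put $t^2=8m/n_1$, so that $t\le0.04$.

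Let $\vartheta$ have independent $N(0,s^2)$ entries in the last $q=p-K\ge p/2$ coordinates and zeros elsewhere, with $qs^2=16\delta^2$. Set
$$[\theta_1,\theta_2]=[2\delta e_1,\vartheta]\,T,\qquad T=\begin{pmatrix}1&1\\-t&1\end{pmatrix}.$$
The singular values of $T$ lie in $[1/2,2]$.

The $n_1+2$ unassigned individuals have means $2\delta e_1+\phi_j\vartheta$. Their weights on the first two components are thus $T^{-1}(1,\phi_j)^\top$. For the $n_1$ ordinary ones, the $\phi_j$ are independent and uniform on $\{\pm t\}$. For the special pair, they are $(1,0)$ under one hypothesis and $(0,1)$ under the other.

With probability at least $0.9$, we have $\|\vartheta\|\ge2\delta$ and the $n_1$ random signs sum to at most $n_1/2$ in modulus. Then $\sigma_K(\Theta)\ge\delta$ and $\sigma_K^2(\Pi)\ge n_1t^2/8=m$. An estimator with $\mathcal L\le1/4$ identifies the hypothesis, because the pure special individual is the one whose estimated row is farther from that of an ordinary individual.

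Compare either mixture with the law obtained by setting $\vartheta=0$. With primes denoting independent copies,
$$1+\chi^2=\mathbb E\exp\big(\langle\vartheta,\vartheta'\rangle\langle\phi,\phi'\rangle\big)=\mathbb E\big(1-s^4\langle\phi,\phi'\rangle^2\big)^{-q/2}.$$
Here $\langle\phi,\phi'\rangle=1+t^2S$, where $S$ is a sum of $n_1$ random signs. By (13), $s^4\langle\phi,\phi'\rangle^2\le81s^4m^2\le1/2$. Hence
$$1+\chi^2\le\mathbb E\,e^{2qs^4(1+t^4S^2)}\le e^{2qs^4}(1-4qs^4t^4n_1)^{-1/2}.$$
Since $m^2\ge n$, (13) gives $qs^4(1+t^4n_1)\le C/C_0$. The two mixtures are thus within total variation distance $0.1$. Every test errs with average probability at least $0.45$, and discarding prior mass $0.1$ completes the proof. ∎

### A.3. Proof of Corollary 1

If $\tau^2K\le c_0\beta$, apply Theorem 1 with $d=n$. Otherwise $\tau^2K\ell\ge c_0$, and the bound $\mathcal L\le2$ suffices. Theorem 2(a) gives the lower bound. By (2), the displayed condition is equivalent to $\tau^2K\ell\to0$. ∎

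### A.4. Proof of Proposition 1

Let $K\to\infty$ through large powers of two. Take $n=p=K^2$, $m=K/2$ and $\delta=K^{3/4}$. Let $\Theta$ consist of $K$ columns of a Hadamard matrix of order $p$, multiplied by $\delta/\sqrt p$. Use the membership matrices from the proof of Theorem 2(a).

Then $\kappa=1$, $\Delta=\sqrt2K^{3/4}$, and (4) holds. The squared singular values of $\Pi$ lie in $[K/2,K+1]$, so $\kappa_\Pi\le2$ and $\beta\ge1/2$.

The parameter $\mu$ is the largest of three quantities. The first is $pn\max_{j,i}(\Theta\Pi^\top)_{ji}^2/\|\Theta\Pi^\top\|_F^2$, which is at most $2$. The second is $n/K$ times the largest leverage of $\Pi$, which is at most $n/(Km)=2$. The third is $p/K$ times the largest leverage of $\Theta$, which equals $1$.

As $p\le100m\delta^2$, the fixed-centre case of that proof applies. It gives $\mathcal L\ge c\min\{1,K/\delta\}=c$ with average probability at least $1/2$. ∎

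### A.5. Proof of Theorem 3(a)

Use the notation of A.1 with $d=n$. Now $\gamma$, $h$ and $\sqrt Kr$ tend to zero, and $(r+\gamma)h=o(r)$. Also $\tau\Psi_{n,K}\asymp\sqrt Kr$ by Lemma 3(d).

**Step 1: Gaussian approximation for pairs.** Let $Q^*=\Pi(\Pi^\top\Pi)^{-1}$. It has norm at most $h$, and its rows have norm at most $h^2$. We have
$$\bar Q_0-Q^*=Q^*(\Pi-\tilde\Pi)^\top\bar Q_0+(I-\Pi\Pi^+)\bar Q_0.$$
Both terms have norm $O(\gamma h)$. For the second, this holds because the ranges of $\bar U_0$, $\tilde\Pi$ and $\Pi$ are within angle $O(\gamma)$ of each other.

For a set $S$ of one or two individuals, let $J_S$ set the coordinates in $S$ to zero, and define
$$L_S=\Theta^++M^{-1}(EJ_SQ^*)^\top P_\perp.$$
This matrix does not depend on $(\epsilon_i)_{i\in S}$. For $i\in S$, (6) and (8) give $\|\bar Q_i-J_SQ^*\|\le C(\gamma+h)h$, so $\|L_i-L_S\|=o(\tau)$. Since $L_i-L_S$ is independent of $\epsilon_i$, (F1) and (10) yield
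$$\max_S\max_{i\in S}\|\xi_i-L_S\epsilon_i\|=o(r)\tag{14}$$
with probability $1-o(1)$.

Next apply (F1) to the vectors $EJ_SQ^*u/h$, with $u$ in a $(1/K)$-net of the unit sphere of $\mathbb R^K$. With probability $1-o(1)$, for all $S$,
$$\|EJ_SQ^*\|\le(1-1/K)^{-1}h\big(\sqrt p+C\sqrt{K\ell}\big).$$
Since $K\ell=o(\lambda)$ and $\Theta^+P_\perp=0$, we get
$$\|L_S\|^2\le\delta^{-2}+\delta^{-4}\|EJ_SQ^*\|^2\le\bar\tau^2$$
for a deterministic $\bar\tau=(1+o(1))\tau$. Let $\mathcal G$ be the event on which this bound, (5) and (14) hold.

For $i\in S$, set $\zeta_i^S=\bar\tau^{-1}HL_S\epsilon_i\,\mathbb 1\{\|L_S\|\le\bar\tau\}$. Given the noise outside $S$, these vectors are independent centred Gaussians with covariance at most $H$.

**Step 2: atypical individuals are rare.** Fix $\alpha\in(0,1)$ and let $\mathcal R_j=\max_i\|H(\xi_i-\xi_j)\|_1$. On $\mathcal G$ we have $\mathcal R_j\le C\sqrt Kr$. Call $j$ *bad* if
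$$\mathcal R_j>\bar\tau\big(\Psi_{n,K}+3\alpha\sqrt{K\ell}\big).$$
Fix $j$, and let $\Phi$ be the function in Lemma 3. By parts (a) and (b) of that lemma, applied conditionally, the following hold outside an event of probability $3e^{-\alpha^2\ell/2}$:
$$\Phi(\zeta_j^{\{j\}})\le\Psi_{n,K}+\alpha\sqrt{K\ell},\qquad\|\zeta_i^{\{i,j\}}-\zeta_j^{\{i,j\}}\|_1\le\Phi(\zeta_j^{\{i,j\}})+\alpha\sqrt{K\ell}\quad\text{for all }i\ne j.$$
Since $\Phi$ is $\sqrt K$-Lipschitz, (14) shows that eventually
$$\mathbb P(\mathcal G\cap\{j\text{ is bad}\})\le3e^{-\alpha^2\ell/2}.\tag{15}$$

**Step 3: the weights.** Let $\hat p_{jk}=(V^{-1}y_j)_k$ before averaging. By (11), $|\hat p_{jk}-\pi_{jk}|\le Cr$. Compare $w_{jk}$ with the deterministic weights $w^*_{jk}\propto e^{\pi_{jk}/b}$:
$$w_{jk}\le e^{2Cr/b}\,w^*_{jk}=e^{2C\ell/K^{1/4}}\,w^*_{jk}.$$
By (15) and Markov's inequality, $\max_k\sum_{j\text{ bad}}w^*_{jk}\le e^{-\alpha^2\ell/4}$ on $\mathcal G$, except with probability $3Ke^{-\alpha^2\ell/4}=o(1)$. So bad individuals carry $w$-weight $o(1)$, and
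$$\max_k\sum_jw_{jk}\mathcal R_j\le\bar\tau\big(\Psi_{n,K}+4\alpha\sqrt{K\ell}\big).\tag{16}$$
The entropy of the weights is at most $\log n$, so $\sum_jw_{jk}\hat p_{jk}\ge\max_j\hat p_{jk}-b\log n$. Because component $k$ has a pure individual,
$$\Big\|\sum_jw_{jk}\pi_j-e_k\Big\|_1=2\sum_jw_{jk}(1-\pi_{jk})\le Cr+2b\log n=o(\sqrt Kr).\tag{17}$$

**Step 4: the final estimate.** Let $\bar V$ have columns $\sum_jw_{jk}z_j$. Then $\|\bar V-I\|_{1\to1}=O(\sqrt Kr)=o(1)$. By (17), up to an $\ell_1$ error $o(\sqrt Kr)$,
$$\bar V^{-1}z_i-\pi_i=\bar V^{-1}\{\xi_i-(\bar V-I)\pi_i\}\quad\text{equals}\quad\sum_k\pi_{ik}\sum_jw_{jk}(\xi_i-\xi_j).$$

It remains to show that the projection $\hat\pi$ of any vector $z$ onto the simplex satisfies $\|\hat\pi-\pi\|_1\le\|H(z-\pi)\|_1$ for every probability vector $\pi$. Adding a multiple of $\mathbf 1$ to $z$ changes neither side, so assume $\mathbf 1^\top z=1$. Then $\hat\pi=(z-t\mathbf 1)_+$ for some $t\ge0$, whence $\|\hat\pi-z_+\|_1=\|z_-\|_1$. Also $\|z_+-\pi\|_1=\|z-\pi\|_1-\|z_-\|_1$. The triangle inequality proves the claim.

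Now (16) and $\|H\|_{1\to1}\le2$ give $\mathcal L(\hat\Pi)\le\tau(\Psi_{n,K}+5\alpha\sqrt{K\ell})$ with probability $1-o(1)$. As $\alpha$ is arbitrary, the result follows. ∎

### A.6. Proof of Theorem 3(b)

We use a prior under which the position of the first vertex affects the mean of only one observation.

Fix $\alpha\in(0,1)$, and take the constant $B_0$ from Lemma 4. Put
$$B=B_0\sqrt{\ell/K},\qquad\rho=8\tau BK\to0,\qquad m_0=\lceil(1+3\rho)^2m\rceil,\qquad n_1=\lfloor m\rfloor.$$
Identify $\mathbb R^{K-1}$ with the last $K-1$ coordinates of $\mathbb R^K$. Let $O$ be an orthonormal basis of $\{\mathbf 1,e_1\}^\perp$. Then $H'=OO^\top$ is the centring matrix of $\mathbb R^{K-1}$. Write $\Psi'=\Psi_{n,K-1}$, and let $\bar e$ be the average of $e_2,\dots,e_K$.

**Step 1: the prior.** Use (12) with $\delta_0=(1+K^{-1/4})\delta/(1-3\rho)$. If $p>K^2$, draw $\Gamma$ from the Gaussian prior. If $p\le K^2$, fix $\Gamma$ with $\Gamma^\top\Gamma=\delta_0^2I$. In this second case $\tau\delta\to1$.

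Draw $w_0,\dots,w_{n_1}$ independently and uniformly from $[-B,B]^{K-1}$. Individual $j$ has mean $\Theta_0b_j$, where
$$b_0=e_1+\rho(e_1-\bar e)+\tau H'w_0,\qquad b_j=e_1+\tau H'w_j\quad(1\le j\le n_1).$$
For each $k$, a further $m_0$ individuals have $b_j=e_k$. All others have $b_j=e_1$. This is possible because $Km_0+n_1+1\le(1/2+o(1))n$.

Let $T=[b_0,e_2,\dots,e_K]$, and define the model by $\Theta=\Theta_0T$ and $\pi_j=T^{-1}b_j$. Individual $0$ is pure for component $1$, and the individuals with $b_j=e_k$, $k\ge2$, are pure for component $k$. For $1\le j\le n_1$, the first coordinate of $\pi_j$ is $1/(1+\rho)$, and the others form the vector
$$\frac{\rho}{1+\rho}\bar e+\tau H'w_j-\frac{\tau}{1+\rho}H'w_0.\tag{18}$$
Its entries are at least $\rho/(2K)-4\tau B=0$. The same formula with $w_j=0$ covers $b_j=e_1$.

Since $\|T-I\|\le3\rho$, we have $\sigma_K^2(\Pi)\ge m$. By (F3), $\sigma_K(\Theta)\ge\delta$ with probability $1-o(1)$. So the prior puts mass $1-o(1)$ on $\mathcal M$.

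Given an estimator, relabel it as in A.2. Let $\hat w_j$ be the last $K-1$ coordinates of $(\hat\pi_j-\rho\bar e/(1+\rho))/\tau$, and define
$$\mathcal S_j=\big\{\|H'w_j-H'w_0-\hat w_j\|_1\le\Psi'-5\alpha\sqrt{K\ell}\big\}.$$
We have $\rho\|H'w_0\|_1=o(\sqrt{K\ell})$. By (18), the event $\mathcal L\le\tau(\Psi'-6\alpha\sqrt{K\ell})$ is eventually contained in $\mathcal S=\bigcap_{j=1}^{n_1}\mathcal S_j$. In view of Lemma 3(d), it suffices to prove that $\mathbb P(\mathcal S)\to0$ uniformly over estimators.

**Step 2: the posterior of a pair.** Reveal additional observations $\psi_j=\mathbf 1^\top w_j/\sqrt{K-1}+N(0,1)$, with independent noise. Fix $1\le i\le n_1$. Let $\mathcal F_i$ be generated by all observations and by $(w_j)_{j\ne0,i}$. In this step, $x_j$ denotes the first $q$ coordinates of an observation, since the other two carry no information.

First condition on the observations and the vectors $w_j$ of all individuals other than $0$ and $i$. These are independent of $(w_0,w_i)$. Lemma 5 applies with $m_0I\preceq\Omega\preceq(m_0+n_1\tau^2B^2K)I$, so $\|\Omega/m-I\|\to0$. Together with (F3), it gives
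$$\|\tau^2\bar\Gamma^\top\bar\Gamma-I\|=o_P(1),\qquad\sqrt q\,\|W\|=O\big(1/(\tau\sqrt m)\big).\tag{19}$$
For fixed $\Gamma$, (19) holds with $\bar\Gamma=\Gamma$ and $W=0$.

For a candidate value of $(w_0,w_i)$, put
$$Y=\tau O^\top[w_0,w_i],\qquad\Sigma=Y^\top WY,\qquad R=[x_0,x_i]-\bar\Gamma Y.$$
Under that candidate, the rows of $R$ are independent $N(0,I_2+\Sigma)$. Up to a constant, the log-likelihood of $(x_0,x_i)$ is therefore
$$-\tfrac12\|R\|_F^2+\tfrac12\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}(R^\top R-qI)\}+O(q\|\Sigma\|^2).$$

Uniformly over candidates, $\sqrt q\|\Sigma\|=O(\tau\ell/\sqrt m)=o(1)$, because $Km\ge\sqrt{nK}\ge\ell/2$. At the true value, $\|R^\top R-qI\|=O_P(\sqrt q)$. Changing the candidate moves $R$ by $O_P(\sqrt\ell)$, so uniformly $\|R^\top R-qI\|=O_P(\sqrt{q\ell}+\ell)$. The last two terms of the log-likelihood are thus uniformly $o_P(\ell)$.

Expand $\|R\|_F^2$ using (19), and add the log-likelihood of $(\psi_0,\psi_i)$. On the cube, the density of $(w_0,w_i)$ given $\mathcal F_i$ is then proportional to
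$$\exp\big\{-\tfrac12\|w_0-\bar w_0\|^2-\tfrac12\|w_i-\bar w_i\|^2+o_P(\ell)\big\},\qquad\bar w_j=\tau O\bar\Gamma^\top x_j+\frac{\psi_j\mathbf 1}{\sqrt{K-1}},\tag{20}$$
with a uniform remainder.

By (19), the true values satisfy $\|\bar w_j-w_j\|\le2\sqrt\ell$ for $j=0,i$ with probability $1-o(1)$. By the law of large numbers, they also satisfy the coordinate condition of Lemma 4. So there is an $\mathcal F_i$-measurable event of probability $1-o(1)$ on which:

- Lemma 4 applies to $\bar w_0$ and $\bar w_i$;
- the posterior density is within a factor $e^{o(\ell)}$ of the product $\mathbb Q$ of the two truncated Gaussian laws in (20).

**Step 3: the odds of failure.** Work on this event, and use Lemma 3 in dimension $K-1$. Let $u=H'w_0+\hat w_i-H'\bar w_i$. The vector $\hat w_i$ is $\mathcal F_i$-measurable, so Lemmas 4 and 3(a) give
$$\mathbb Q\big(\Phi(u)<\Psi'-2\alpha\sqrt{K\ell}\big)\le e^{-\alpha^2\ell/2}+2e^{-4\ell}.$$
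The true posterior probability of this event therefore tends to zero.

Fix any $w_0$ outside it, and put $t_1=\alpha\sqrt\ell-\sqrt{2\log n}$. Since $H'w_i-H'w_0-\hat w_i=H'(w_i-\bar w_i)-u$, Lemmas 4 and 3(c) give
$$\mathbb Q(\mathcal S_i^c\mid w_0)\ge\mathsf N(t_1)-2e^{-4\ell}.$$
As $t_1^2\le2\ell$, the term $2e^{-4\ell}$ is negligible relative to both $\mathsf N(t_1)$ and $1-\mathsf N(t_1)$. The function $t|t|/2$ increases by at least $s^2/4$ over any interval of length $s$. Hence
$$\log\frac{\mathsf N(t_1)}{1-\mathsf N(t_1)}\ge\frac{t_1|t_1|}{2}-C\log\ell\ge-\log n+\frac{\alpha^2\ell}{4}-C\log\ell.$$
Return to the true posterior, and note that $\log n_1=\log n-o(\ell)$. We conclude that the event
$$\mathcal O_i=\left\{\frac{\mathbb P(\mathcal S_i^c\mid\mathcal F_i,w_0)}{\mathbb P(\mathcal S_i\mid\mathcal F_i,w_0)}\ge\frac{e^{\alpha^2\ell/5}}{n_1}\right\}$$
has probability $1-o(1)$, uniformly in $i$ and in the estimator.

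**Step 4: combining the individuals.** The event $\mathcal O_i$ and the events $\mathcal S_j$, $j\ne i$, are determined by $(\mathcal F_i,w_0)$. Therefore
$$\mathbb P(\mathcal S\cap\mathcal O_i)\le n_1e^{-\alpha^2\ell/5}\ \mathbb P\Big(\mathcal S_i^c\cap\bigcap_{j\ne i}\mathcal S_j\Big).$$
The events on the right are disjoint as $i$ varies. Averaging over $i$ gives
$$\mathbb P(\mathcal S)\le\max_i\mathbb P(\mathcal O_i^c)+e^{-\alpha^2\ell/5}\to0.\qquad∎$$

## Appendix B. Technical Lemmas

We use the following standard facts.

- **(F1)** If $\epsilon$ satisfies (1) with $\eta=1$ and $L$ is a fixed matrix with $k$ rows, then $\|L\epsilon\|\le\|L\|(\sqrt k+\sqrt{2t})$ with probability at least $1-e^{-t}$ (Hsu et al., 2012).
- **(F2)** A $1$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with variance proxy $1$. The $t$-neighbourhood of a set of Gaussian measure at least $\mathsf N(s)$ has measure at least $\mathsf N(s+t)$ (Boucheron et al., 2013).
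- **(F3)** For $q\ge k$, the singular values of a $q\times k$ standard Gaussian matrix lie between $\sqrt q-\sqrt k-t$ and $\sqrt q+\sqrt k+t$. Each of the two bounds fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F4)** There is a set $\mathcal U\subset\{\pm1\}^k$ with $|\mathcal U|\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$ (Gilbert–Varshamov). If $J$ laws each have divergence at most $s$ to a common law, every test among them has average error at least $1-(s+\log2)/\log J$ (Fano).

**Lemma 1.** Let $\eta=1$, $d\ge n$ and $\bar n=n+\log d$, and define $N$ as in A.1. With probability $1-O(d^{-10})$,
$$\|\Theta^+E\|\le C\sqrt{\bar n}/\delta,\qquad\|E\|\le C(\sqrt p+\sqrt{\bar n}),\qquad\|N\|\le C(\sqrt{p\bar n}+\bar n).$$

*Proof.* For a unit vector $u\in\mathbb R^n$, the vector $Eu$ satisfies (1). The first two bounds follow from (F1) and a $1/4$-net of size at most $9^n$.

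For the third, $u^\top Nu$ is the average over subsets $S\subset\{1,\dots,n\}$ of $4v^\top P_\perp v'$, where $v=\sum_{i\in S}u_i\epsilon_i$ and $v'=\sum_{i\notin S}u_i\epsilon_i$. These two vectors are independent and satisfy (1). For an independent $g\sim N(0,I_p)$ and $|s|\le1/6$,
$$\mathbb Ee^{4sv^\top P_\perp v'}\le\mathbb Ee^{8s^2\|v'\|^2}=\mathbb Ee^{4sg^\top v'}\le\mathbb Ee^{8s^2\|g\|^2}\le e^{16ps^2}.$$
By Jensen's inequality, $\mathbb Ee^{su^\top Nu}$ obeys the same bound. Thus $|u^\top Nu|\le C(\sqrt{pt}+t)$ with probability at least $1-2e^{-t}$. Take $t=C\bar n$ and use the net. ∎

**Lemma 2.** Let $z_i=\pi_i+\xi_i$ with $\|\xi_i\|\le r_1$, and suppose that $r_2:=\sqrt Kr_1\le0.002$. Applied to the $z_i$, Algorithm 2 returns a matrix $V$ such that, after reordering its columns, $\max_i\|V^{-1}z_i-\pi_i\|\le24r_1$.

*Proof.* Every $z_j$ has $\ell_1$ norm at most $1+r_2$. One pure individual from each component gives a matrix within $r_2$ of $I$ in the norm $\|\cdot\|_{1\to1}$. Hence
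$$\|y\|_1/(1+r_2)\le|y|_*\le\|y\|_1/(1-r_2).$$
So the $|\cdot|_*$-distance between two convex combinations of the $z_j$ is within $5r_2\le0.01$ of the $\ell_1$ distance between the same combinations of the $\pi_j$.

Suppose $\pi_i=e_k$. Every $j$ with $|z_j-z_i|_*>0.1$ has $\|\pi_j-e_k\|_1=2(1-\pi_{jk})>0.09$. This inequality passes to convex combinations, so $i$ is isolated.

Suppose instead that $\|\pi_i-e_k\|_1>0.11$ for all $k$. Then every pure individual is at distance above $0.1$ from $z_i$, and a convex combination of them is within $0.01$ of $z_i$. So $i$ is not isolated.

The isolated points thus form $K$ nonempty groups, with diameters at most $0.23$ and mutual distances at least $1.77$. Step 2 selects one point from each. After reordering, $\|V-I\|_{1\to1}\le0.12$.

Consider an update from such a matrix, and let $s\le0.12$ be the largest Euclidean column norm of $V-I$. The entries of $V^{-1}-I=(I-V)V^{-1}$ have modulus at most $1.2s\le0.15$. So row $k$ of $V^{-1}$, denoted by $f^\top$, satisfies
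$$f^\top\pi_j\le f_k-0.7(1-\pi_{jk}),\qquad|f^\top\xi_j|\le r_1+1.2sr_2.$$
Comparison with a pure individual shows that the maximiser $j$ has $1-\pi_{jk}\le3r_1+4sr_2$. The updated matrix therefore has $\|V-I\|_{1\to1}\le8r_2\le0.12$, and its value of $s$ is at most $6r_1+6sr_2$.

After the first update $s\le7r_2$. Each later update replaces $s$ by at most $6r_1+s/2$. After $K$ updates, $s\le12r_1+7\sqrt K\,2^{1-K}r_1\le19r_1$. The result follows from $V^{-1}z_i-\pi_i=\xi_i+(I-V)V^{-1}z_i$ and $\|V^{-1}z_i\|_1\le1.2$. ∎

**Lemma 3.** Let $\Phi(u)=\mathbb E\max_{1\le i\le n}\|g_i-u\|_1$. Let $\zeta$ be a centred Gaussian vector with covariance at most $H$. For every $u\in\mathbb R^K$ and $t\ge2$:

(a) $\mathbb P(\Phi(\zeta)>\Psi_{n,K}+t\sqrt K)\le e^{-t^2/2}$ and $\mathbb P(\Phi(g_0+u)<\Psi_{n,K}-t\sqrt K)\le e^{-t^2/2}$.

(b) $\mathbb P(\|\zeta-u\|_1>\Phi(u)+t\sqrt K)\le2e^{-t^2/2}/n$.

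(c) $\mathbb P(\|g_1-u\|_1>\Phi(u)-2t\sqrt K)\ge\mathsf N(t-\sqrt{2\log n})$.

(d) $\Psi_{n,K}\le\Psi_{n,K-1}+C\sqrt{\log n}$. Moreover, as $n,K\to\infty$,
$$(1-o(1))\max\Big\{\tfrac{2K}{\sqrt\pi},\sqrt{2K\log n}\Big\}\le\Psi_{n,K}\le\tfrac{2K}{\sqrt\pi}+\sqrt{2K\log n}.$$

*Proof.* The function $\Phi$ is convex, even and $\sqrt K$-Lipschitz, and $\mathbb E\Phi(g_0)=\Psi_{n,K}$. The vector $g_0$ is distributed as $\zeta$ plus an independent centred Gaussian vector. Jensen's inequality and symmetry give $\mathbb E\Phi(\zeta)\le\Psi_{n,K}\le\mathbb E\Phi(g_0+u)$. Now (a) follows from (F2).

For independent copies $\zeta_i$ of $\zeta$, Jensen's inequality likewise gives $\mathbb E\max_i\|\zeta_i-u\|_1\le\Phi(u)$. If $s$ is the probability in (b), then (F2) gives $(1-s)^n\ge1-e^{-t^2/2}$. This proves (b).

Now let $s=\mathbb P(\|g_1-u\|_1>\Phi(u)-2\sqrt K)$. By (F2), $(1-s)^n\le e^{-2}$. Hence $s\ge1/(2n)\ge\mathsf N(-\sqrt{2\log n})$. Enlarging this event by distance $t$ proves (c).

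For (d), write a standard Gaussian vector in $\mathbb R^K$ as $g=(g^{(1)},g')$, and let $\bar g'$ be the mean of the entries of $g'$. Then $\|Hg-(0,g'-\bar g'\mathbf 1)\|_1\le2|g^{(1)}-\bar g'|$, which gives the first claim.

Next, $\mathbb E\|g_1-g_0\|_1=2\sqrt{K(K-1)/\pi}$, which gives the first lower bound. The upper bound follows from (F2) and the sub-Gaussian maximal inequality, conditionally on $g_0$. For the remaining lower bound, use $\|g_i-g_0\|_1\ge v^\top(g_i-g_0)$, where $v\in\{0,\pm1\}^K$ has sum zero and at least $K-1$ nonzero entries. ∎

**Lemma 4.** For every $\alpha>0$ there is $B_0$ with the following property. Let $B=B_0\sqrt{\ell/K}$. Suppose that $\bar w$ is within Euclidean distance $2\sqrt\ell$ of a point $w^*\in[-B,B]^{K-1}$ that has at most $2K/\sqrt{B_0}$ coordinates of modulus above $B(1-B_0^{-1/2})$. Let $w$ have the law $N(\bar w,I)$ conditioned on this cube. Then $w$ can be coupled with $g\sim N(0,I_{K-1})$ so that
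$$\mathbb P\big(\|H'(w-\bar w-g)\|_1>\alpha\sqrt{K\ell}\big)\le2e^{-4\ell}.$$

*Proof.* Set $w_k=\bar w_k+g_k$ if this lies in $[-B,B]$. Otherwise redraw $w_k$ independently from its truncated law. The resulting $w$ has the required distribution.

Let $w^\circ$ be the point of the cube nearest to $\bar w$. The density of $|w_k-w_k^\circ|$ is a nonincreasing function times the half-normal density. So $|w_k-w_k^\circ|$ is stochastically dominated by $|N(0,1)|$. By (F1), outside an event of probability $2e^{-4\ell}$, both $\|g\|$ and $\|w-w^\circ\|$ are at most $4\sqrt\ell$. Then $\|w-\bar w-g\|\le10\sqrt\ell$.

A coordinate is redrawn only if $|w_k^*|>B(1-B_0^{-1/2})$ or $|\bar w_k-w_k^*+g_k|>B/\sqrt{B_0}$. At most $2K/\sqrt{B_0}+36K/B_0$ coordinates are of these kinds, and $w-\bar w-g$ vanishes on all others. The Cauchy–Schwarz inequality and $\|H'\|_{1\to1}\le2$ bound the $\ell_1$ norm by $CB_0^{-1/4}\sqrt{K\ell}$. Take $B_0$ large. ∎

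**Lemma 5.** Let $\Gamma\in\mathbb R^{q\times k}$ have independent $N(0,\delta_0^2/q)$ entries. Suppose that the vectors $\Gamma u_j$ are observed in independent standard Gaussian noise, for known $u_j$ with $\Omega=\sum_ju_ju_j^\top\succ0$. Put $\Upsilon=\delta_0^{-2}I+q\delta_0^{-4}\Omega^{-1}$, and let $\bar\Gamma$ be the posterior mean. Given the observations, the rows of $\Gamma-\bar\Gamma$ are independent $N(0,W)$, where $qW^2\preceq(\Omega\Upsilon)^{-1}$. Marginally, the rows of $\bar\Gamma$ are independent $N(0,\Upsilon^{-1}/q)$.

*Proof.* Put $s^2=\delta_0^2/q$. Gaussian conjugacy gives $W=(s^{-2}I+\Omega)^{-1}$. The rows of $\bar\Gamma$ have covariance $s^2I-W=s^4\Omega(I+s^2\Omega)^{-1}=\Upsilon^{-1}/q$. Finally,
$$qW^2=qs^4(I+s^2\Omega)^{-2}\preceq qs^4(I+s^2\Omega)^{-1}=(\Omega\Upsilon)^{-1}.\qquad∎$$
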